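# Technical Note—How Far a Finite Symmetry Group Can Improve the Minimax Procedure for Linear Programs under Uncertainty

Claude

*Autonomous unpublished manuscript*

We study a simple recourse program in which each row of random coefficients has a known mean, a known nonsingular covariance matrix, and a distribution that is invariant about its mean under a finite linear group. Jagannathan's minimax bounds correspond to the trivial group and to $\{\pm I\}$. We show that the possible improvement is governed by the largest dimension $d$ of an irreducible subspace. At no decision is the bound lower than that for spherical distributions in dimension $d$. Conversely, for any given dimension and tolerance, every finite group with sufficiently large $d$ has a subspace of decisions of that dimension on which the bound is within the tolerance of that for normal scale mixtures. The converse uses the classification of finite simple groups.

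---

A DECISION MAKER who knows only two moments of some random coefficients may also know that certain relabelings or changes of sign leave their distribution unchanged. Jagannathan [8] treats one such assumption, symmetry about the mean. It asymptotically halves the worst expected excess over a distant threshold, but gains nothing when the threshold equals the mean. He ends by comparing his minimax program with the program for normal coefficients. We ask how much of the gap between the two can be removed by assuming more symmetry.

The univariate mean-variance bound goes back to Scarf [15]. Popescu [13] and Yu et al. [18] prove projection properties that justify its use for a linear form, the latter also under central symmetry. Popescu [12] and Van Parys et al. [17] treat structured classes through mixture representations.

Nearly normal projections have a separate literature. In the results of Sudakov [16], Diaconis and Freedman [2], and Klartag [9], the good directions may depend on the distribution. That is not enough in a minimax problem, where nature answers the decision. Meckes and Meckes [10] handle particular symmetries, with errors that involve higher moments. The closest result we know for arbitrary finite groups is that of Green [5], who finds, for a given orbit, a direction in which that orbit is thin. We need one direction that controls all orbits at once. We borrow the weights $j^{-1/2}$ from the example showing that Green's bound is sharp.

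Section 1 gives a lower bound valid for every group and decision, and treats cyclic and exchangeable coefficients. Section 2 proves a structural theorem on finite linear groups. Section 3 contains the main result: every finite group with a large irreducible subspace has directions in which all invariant distributions with the given moments are close to normal scale mixtures. Section 4 applies these results to the recourse program.

## 1. PRELIMINARY RESULTS

Let $\xi$ have mean zero and nonsingular covariance matrix $V$. Suppose that $g\xi$ has the distribution of $\xi$ for each $g$ in a finite matrix group $G$. Then $gVg'=V$. After replacing $\xi$ by $V^{-1/2}\xi$, we may assume that $V=I$ and $G\subset O(n)$.

Let $\Gamma(G)$ be the class of $G$-invariant random vectors with mean zero and covariance $I$. For a unit vector $x$, put

$$B_G(x,t)=\sup_{\xi\in\Gamma(G)}E(x'\xi-t)^+ .$$

Let $d(G)$ be the largest dimension of an irreducible $G$-invariant subspace of $\mathbb R^n$.

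Let $W_d$ be $\sqrt d$ times a coordinate of a uniform point on the unit sphere of $\mathbb R^d$, and let $W_\infty=Z$ be standard normal. Define

$$B_d(t)=\sup\{E(RW_d-t)^+ : R\ge0\text{ independent of }W_d,\ ER^2=1\}.$$

A projection of a spherical distribution is spherical, so $B_1\ge B_2\ge\cdots\ge B_\infty$. By symmetry, $B_d(-t)=B_d(t)+t$.

The bound of [8] for arbitrary distributions is $J(t)=[(1+t^2)^{1/2}-t]/2$. Its bound for symmetric distributions is $B_1(t)$, which equals $(1-t)/2$ for $0\le t\le1/2$ and $1/(8t)$ for $t\ge1/2$.

We write $\rho$ for the Wasserstein distance of order one between distributions. Replacing a distribution by one at distance $\varepsilon$ changes an expected excess by at most $\varepsilon$.

**THEOREM 1.** *For every unit vector $x$ and every $t$,*

$$B_{d(G)}(t)\le B_G(x,t)\le J(t).$$

*If $-I\in G$, then $J$ may be replaced by $B_1$.*

*Proof.* The upper bounds are those of [8]. For the lower bound, put $d=d(G)$ and fix an admissible $R$. Write $\mathbb R^n$ as an orthogonal sum of irreducible subspaces $U_i$, and let $x_i$ be the component of $x$ in $U_i$.

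Since $\dim U_i\le d$, there is a spherical vector $\eta_i$ in $U_i$ whose unit projections are distributed as $RW_d$. Choose $i$ with probability $|x_i|^2$ and take $\eta_i/|x_i|$. Add an independent standard normal vector on the sum of those $U_i$ for which $x_i=0$. The resulting $\xi$ belongs to $\Gamma(G)$, and $x'\xi$ is distributed as $RW_d$. ∎

**COROLLARY 1.1.** *Let $d=2$ or $\infty$, and put $L_d(u)=E(W_d-u)^+$. Let $\kappa_d$ be the maximum of $uL_d(u)$ over $u>0$, attained at $u_d$. The lower bound $B_d$ is given by*

$$B_d(t)=\begin{cases}L_d(t),&0\le t\le u_d,\\ \kappa_d/t,&t\ge u_d.\end{cases}$$

*Numerically, $(u_2,\kappa_2)\approx(0.558,\,0.1153)$ and $(u_\infty,\kappa_\infty)\approx(0.612,\,0.1012)$.*

*Proof.* This is the usual mixture calculation (compare [12]). The number $B_d(t)$ is the value at $s=1$ of the least concave majorant of $\psi(s)=E(\sqrt s\,W_d-t)^+$. For $t=0$, the function $\psi$ is concave.

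For $t>0$, put $u=t/\sqrt s$. Then $2t\psi'(s)=uE[W_d;W_d>u]$. This equals $u\phi(u)$ for $d=\infty$, where $\phi$ is the normal density, and $u[(2-u^2)^+]^{1/2}/\pi$ for $d=2$. Both functions increase up to $u=1$ and are nonincreasing afterward. Thus $\psi$ is first convex and then concave, with $\psi(0)=0$. Its majorant follows the tangent from the origin and then $\psi$ itself. The point of tangency maximizes $\psi(s)/s=uL_d(u)/t$. ∎

**COROLLARY 1.2.** *If $G$ is abelian, then $B_G(x,t)\ge B_2(t)$. For the group of cyclic shifts of $n\ge3$ coordinates and $x_j=(2/n)^{1/2}\cos(2\pi j/n)$, we also have*

$$B_G(x,t)\le B_2(t)+\sqrt2\,\pi/n .$$

*Proof.* An abelian group has $d(G)\le2$. For cyclic shifts, put $c=(2/n)^{1/2}\sum_j e^{2\pi ij/n}\xi_j$. Then $E|c|^2=2$, and $x'\xi$ is distributed as $\operatorname{Re}(\omega c)$, where $\omega$ is an independent uniform $n$th root of unity. Couple $\omega$ with a uniform point of the circle at distance at most $\pi/n$, and take $R=|c|/\sqrt2$. ∎

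**COROLLARY 1.3.** *Let $G$ consist of all permutations of the $n$ coordinates. Let $x$ run through unit vectors for which the empirical distribution of the numbers $\sqrt n\,x_j$ tends to the standard normal as $n\to\infty$. Then $B_G(x,t)\to B_\infty(t)$ uniformly in $t$.*

*Proof.* We use a rank coupling in the manner of Hájek [6]. Let $\zeta\sim N(0,I/n)$ be independent of $\xi$, and rearrange $x$ into a vector $\tilde x$ ordered like $\zeta$. Then $\tilde x'\xi$ is distributed as $x'\xi$, while $\zeta'\xi$ is distributed as $RZ$ with $R=|\xi|/\sqrt n$.

The mean square difference of these two variables is $E|\tilde x-\zeta|^2$, whatever the distribution of $\xi$. This is the expected squared quadratic Wasserstein distance between the empirical distributions of $\sqrt n\,x_j$ and $\sqrt n\,\zeta_j$. Both converge to the normal together with their second moments, so it tends to zero. Theorem 1 gives the reverse inequality. ∎

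## 2. FINITE GROUPS, EIGENVECTORS IN ONE ORBIT

In this section groups are finite and modules are complex. A group is *metabelian* if its commutator subgroup is abelian. It is *quasisimple* if it is perfect and its quotient by its center is simple.

For a $G$-module $M$, let $\nu(G,M)$ be the largest $K$ for which there are a nonzero $z\in M$, elements $g_1,\dots,g_K\in G$, and a subgroup $H$ such that

$$h\,g_jz=\chi_j(h)\,g_jz,\qquad h\in H,\quad j=1,\dots,K, \tag{1}$$

with distinct characters $\chi_1,\dots,\chi_K$. In Section 3, the distinct characters will supply independence, and the common orbit will supply identical distributions.

**LEMMA 1.** *For each integer $e\ge1$, only finitely many quasisimple groups $L$ have the following property: whenever $u\in L$ normalizes an abelian subgroup $A$ of $L$, the power $u^e$ centralizes $A$.*

*Proof.* We use the following standard facts from the classification [4].

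1. All but finitely many nonabelian simple groups are alternating or of Lie type. Each has finitely many quasisimple covers.
2. With finitely many exceptions, the center of a cover of a group of Lie type has order prime to the characteristic $p$.
3. A simple group of Lie type with field parameter $q\ge4$ contains $SL_2(q)$, $PSL_2(q)$, or the Suzuki group $Sz(q)$.
4. Given $N$, a simple group of Lie type of sufficiently large rank contains a central quotient of $SL_N(q)$ or $SL_N(q^2)$. For $N\ge5$ it therefore contains the alternating group $A_N$.

Discard the exceptions in facts 1 and 2, and let $\bar L$ be the simple quotient of a group $L$ with the stated property.

Suppose that $\bar L$ is of Lie type with $q\ge4$. Each group in fact 3 has an elementary abelian $p$-subgroup on which some normalizing element induces an automorphism of order at least $(q-1)/2$. By fact 2, the preimage of this subgroup in $L$ is abelian. Hence $q\le2e+1$.

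Next fix a prime $r>e+1$. In $A_N$ with $N\ge r+2$, some element induces an automorphism of order $r-1$ on the group generated by an $r$-cycle. The preimage in $L$ of a cyclic subgroup of $\bar L$ is abelian. Hence $\bar L$ contains no such $A_N$. This bounds the degree of $\bar L$ if it is alternating, and its rank if it is of Lie type. ∎

**THEOREM 2.** *For every $K$ there is a number $D_0(K)$ such that $\nu(G,M)>K$ whenever $M$ is an irreducible module of dimension greater than $D_0(K)$ for a finite group $G$.*

*Proof.* Suppose that $\nu(G,M)\le K$. Replacing $G$ by its image, we may assume that $M$ is faithful. Below, "bounded" means bounded in terms of $K$ alone. We first record three consequences of the assumption.

**(a)** Let $N$ be a subgroup of $G$, let $U\subset M$ be an irreducible $N$-module, and let $\bar N$ be the image of $N$ on $U$. If $A$ is an abelian normal subgroup of $\bar N$, then at most $K$ characters of $A$ occur in $U$, and the centralizer of $A$ has index at most $K!$ in $\bar N$.

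Indeed, these characters form one orbit by Clifford's theorem. The translates of one eigenvector satisfy (1), with $H$ the preimage of $A$. An element that fixes all of these characters centralizes $A$, because they separate the elements of $A$.

**(b)** If $\bar N$ is metabelian, then $\dim U\le K!$.

To see this, take $A$ maximal among the abelian subgroups containing the commutator subgroup of $\bar N$. It is normal and equals its centralizer, so its index is at most $K!$. The translates of an eigenvector by coset representatives span $U$.

**(c)** If $u\in G$ normalizes an abelian subgroup $A$ of $G$, then $u^{K!}$ centralizes $A$.

Indeed, by (1) each character of $A$ occurring in $M$ has at most $K$ conjugates under the powers of $u$. It is therefore fixed by $u^{K!}$, and $M$ is faithful.

Let $F$ be the largest nilpotent normal subgroup of $G$. Let $L_1,\dots,L_m$ be the components of $G$, that is, its subnormal quasisimple subgroups, and let $Q$ be their product. Distinct components commute, $G$ permutes them, and the generalized Fitting subgroup $F^*=FQ$ contains its centralizer in $G$ [1, Section 31]. Fix a maximal abelian normal subgroup $A$ of $G$, so that $A\subset F$.

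*Step 1: $|F:A|$ is bounded.* Let $C$ be the centralizer of $A$ in $F$. By (a), $|F:C|\le K!$. By the maximality of $A$, every abelian characteristic subgroup of $C$ lies in $A$. In particular, $A$ is the center of $C$.

If $C$ had nilpotency class $s\ge3$, the term $\gamma_{s-1}(C)$ of its lower central series would be abelian. It would then be central, forcing $\gamma_s(C)=1$, a contradiction. Hence $[C,C]\subset A$.

For each of the at most $K$ characters $\lambda$ of $A$ in $M$, choose an irreducible $C$-module $U_\lambda$ in its eigenspace. By (b), $\dim U_\lambda\le K!$. Let $C_\lambda$ consist of the elements of $C$ that act on $U_\lambda$ as scalars. Since $C/C_\lambda$ is abelian, $|C:C_\lambda|=(\dim U_\lambda)^2$ [7, Theorem 2.31].

If $c$ lies in every $C_\lambda$, then every commutator $[c,c']$ with $c'\in C$ lies in the kernel of every $\lambda$. Such a commutator is trivial, so $c\in A$. Thus $|C:A|\le(K!)^{2K}$.

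*Step 2: $|Q|$ is bounded.* Each $|L_i|$ is bounded by (c) and Lemma 1. It remains to bound $m$, and we may assume that $m\ge1$.

Choose an irreducible $Q$-module $U\subset M$ and write $U=U_1\otimes\cdots\otimes U_m$, where $U_i$ is an irreducible $L_i$-module. Let $T$ be the set of components that act nontrivially on $U$.

For $L_i\in T$, the image of $L_i$ on $U_i$ is nonabelian. It contains a minimal nonabelian subgroup, and such a group is metabelian [11]. This subgroup has an irreducible submodule of dimension at least two in $U_i$. Applying (b) to the tensor product of these submodules gives $2^{|T|}\le K!$.

The translates $gU$ span the faithful module $M$, so the conjugates of $T$ cover the set of components. Choose a minimal subcover $T_1,\dots,T_r$, where $T_j$ is the conjugate of $T$ by $g_j$. Then $m\le r|T|$, and each $T_j$ contains a component that belongs to no other member of the subcover.

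For each $L_i\in T$, choose $h_i\in L_i$ with an eigenvector $z_i\in U_i$ whose eigenvalue is not 1. Choose the remaining $z_i\neq0$ arbitrarily, and put $z=z_1\otimes\cdots\otimes z_m$.

The component belonging only to $T_j$ contains an element $g_jh_ig_j^{-1}$ for some $L_i\in T$. This element multiplies $g_jz$ by a scalar other than 1, and it fixes $g_lz$ for $l\ne j$. These $r$ elements generate a subgroup $H$ for which (1) holds with $r$ distinct characters. Hence $r\le K$, and $m$ is bounded.

*Step 3: $\dim M$ is bounded.* By Steps 1 and 2, $|F^*:A|$ is bounded. Let $G_0$ consist of the elements of $G$ that act trivially by conjugation on both $A$ and $F^*/A$. By (a), its index is bounded.

An element $g\in G_0$ acts on $F^*$ by $f\mapsto f\,a_g(f)$, with $a_g(f)\in A$. Any two such maps commute, because they fix the abelian group $A$ pointwise. Thus $[G_0,G_0]$ centralizes $F^*$, and so lies in the center of $F^*$. Therefore $G_0$ is metabelian.

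By (b), an irreducible $G_0$-submodule has dimension at most $K!$. Its translates span $M$, so $\dim M\le|G:G_0|\,K!$. ∎

## 3. A NORMAL APPROXIMATION FOR ALL INVARIANT DISTRIBUTIONS

The following lemma is a finite form of the familiar principle that lacunary characters behave like independent variables [14].

**LEMMA 2.** *For every $K$ and $\delta>0$ there is a $K'$ with the following property. Among any $K'$ distinct one-dimensional characters of a finite group $H$, one can choose $\chi_1,\dots,\chi_K$ and construct jointly a random element $h\in H$ and mutually independent complex variables $\omega_1,\dots,\omega_K$ such that*

$$|\omega_j|=1,\qquad E\omega_j=0,\qquad E|\chi_j(h)-\omega_j|^2\le\delta^2 .$$

*Proof.* Consider distributions on the $K$-dimensional torus whose Fourier coefficients vanish at all nonzero integer vectors with entries of modulus at most $r$. As $r\to\infty$, they converge weakly to the uniform distribution. By compactness, we can choose $r$ so that each of them can be coupled with the uniform distribution with root mean square distance at most $\delta$. Put $b=r^{K+1}$ and take $K'>rb(2r+1)^K$.

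Suppose first that, for some $1\le q\le r$, more than $b$ of the characters have the same $q$th power. Restrict them to the kernel $H_0$ of one of them. The restrictions have order dividing $q$. Since $H/H_0$ is cyclic, at most $q$ of these characters share a restriction. The restrictions therefore generate a group of order greater than $r^K\ge q^K$.

A minimal generating subset of the restrictions must then have at least $K$ members. Choose $\chi_1,\dots,\chi_K$ from it. None is generated on $H_0$ by the others. By duality, there are $h_j\in H_0$ with $\chi_j(h_j)\ne1$ and $\chi_i(h_j)=1$ for $i\ne j$. Take $h=\prod_jh_j^{e_j}$, with the $e_j$ independent and uniform on $\{1,\dots,q\}$, and put $\omega_j=\chi_j(h)$.

Otherwise, choose the $\chi_j$ successively so that

$$\chi_j^q\ne\prod_{i<j}\chi_i^{m_i}\qquad\text{whenever }1\le q\le r\text{ and }|m_i|\le r .$$

At each step at most $rb(2r+1)^K$ characters are excluded. No nontrivial relation with exponents of modulus at most $r$ holds among the chosen characters. For $h$ uniform on $H$, the vector $(\chi_j(h))$ therefore has the required vanishing Fourier coefficients. Couple it with a uniform point $(\omega_j)$ of the torus. ∎

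**THEOREM 3.** *For every $\varepsilon>0$ and integer $k\ge1$ there is a number $D(\varepsilon,k)$ with the following property. For every $n$ and every finite $G\subset O(n)$ with $d(G)\ge D(\varepsilon,k)$, there is a $k$-dimensional subspace $X\subset\mathbb R^n$ such that, for every unit $x\in X$ and every $\xi\in\Gamma(G)$,*

$$\rho(x'\xi,\,RZ)\le\varepsilon$$

*for some $R\ge0$ independent of $Z$ with $ER^2=1$. Consequently, for every unit $x\in X$ and every $t$,*

$$B_\infty(t)\le B_G(x,t)\le B_\infty(t)+\varepsilon. \tag{2}$$

*Proof.* Assume that $\varepsilon\le1$. Put $\ell_N=\sum_{i\le N}1/i$, and choose $N$ so that $\eta=(2k/\ell_N)^{1/2}\le\varepsilon/4$. Set $K=kN$ and $\delta=\varepsilon/(4\sqrt{2K})$, and take $K'$ from Lemma 2. Let $D(\varepsilon,k)=2D_0(2K')+1$.

*Construction of $X$.* The module $\mathbb C^n$ contains an irreducible submodule of dimension at least $d(G)/2$. Theorem 2 supplies a unit vector $z$ and $2K'$ distinct characters satisfying (1). Replacing $z$ by $iz$ if necessary, assume that $|\operatorname{Re}z|^2\ge1/2$.

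Retain $K'$ of the characters, no two of which are inverse to each other, and apply Lemma 2. After relabeling, we have characters $\chi_j$ and eigenvectors $z_j=g_jz$ for $j=1,\dots,K$.

The matrices in $H$ are real and orthogonal. For $i\ne j$, we have $\chi_i\ne\chi_j$ and $\chi_i\chi_j\ne1$, so $\bar z_i'z_j=z_i'z_j=0$. The real vectors $v_j=\operatorname{Re}z_j$ are thus orthogonal, and $|v_j|^2\ge1/2$. Let $X$ be spanned by

$$x^{(l)}=\sum_{i=1}^N i^{-1/2}\,v_{(i-1)k+l},\qquad l=1,\dots,k .$$

These vectors are orthogonal and have squared length at least $\ell_N/2$. The index $j=(i-1)k+l$ is at most $ik$. Hence every unit $x\in X$ has the form $\sum_jw_jv_j$, with real coefficients satisfying

$$w_j^2\le\eta^2/j,\qquad \sum_jw_j^2\le2. \tag{3}$$

*Reduction to an independent sum.* Fix such an $x$ and any $\xi\in\Gamma(G)$. Put $c_j=z_j'\xi$. Since $c_j=z'g_j^{-1}\xi$, the $c_j$ are identically distributed, and $E|c_j|^2=1$.

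Take $(h,\omega_1,\dots,\omega_K)$ from Lemma 2, independent of $\xi$. By invariance, $x'\xi$ is distributed as

$$Y=(hx)'\xi=\sum_jw_j\operatorname{Re}(\chi_j(h)c_j).$$

Let $\tilde Y=\sum_jw_j\operatorname{Re}(\omega_jc_j)$. By independence and (3),

$$\|Y-\tilde Y\|_2\le\delta\sum_j|w_j|\le\delta\sqrt{2K}=\varepsilon/4. \tag{4}$$

Given $\xi$, the terms of $\tilde Y$ are independent, have mean zero, and are bounded by $\mu=\max_j|w_jc_j|$. Let $s^2$ be the conditional variance of $\tilde Y$.

For independent centered variables $Y_j$ with total variance $s^2>0$, the mean central limit theorem [3] states that

$$\rho\Bigl(\sum_jY_j,\;sZ\Bigr)\le s^{-2}\sum_jE|Y_j|^3 .$$

In our case the right side is at most $\mu$, and the case $s=0$ is trivial. Averaging over $\xi$, with $Z$ independent of $\xi$, gives

$$\rho(\tilde Y,sZ)\le E\mu. \tag{5}$$

*The largest term.* We now use the common distribution of the $c_j$. By (3), for $u>0$,

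$$P(\mu>u)\le\sum_{j\ge1}P\bigl(\eta^2|c_1|^2/u^2>j\bigr)\le\eta^2/u^2 .$$

Therefore

$$E\mu\le\int_0^\infty\min(1,\eta^2/u^2)\,du=2\eta\le\varepsilon/2. \tag{6}$$

*Normalization.* Since $\|s\|_2=\|\tilde Y\|_2$ and $\|Y\|_2=1$, inequality (4) gives $|\,\|s\|_2-1\,|\le\varepsilon/4$. Put $R=s/\|s\|_2$. Then $\rho(sZ,RZ)\le\varepsilon/4$. Combining this with (4), (5) and (6) gives $\rho(x'\xi,RZ)\le\varepsilon$.

The upper bound in (2) follows, and the lower bound is given by Theorem 1. ∎

**COROLLARY 3.1.** *Along any sequence of finite orthogonal groups, $\inf_{|x|=1}B_G(x,0)$ tends to the normal value $(2\pi)^{-1/2}$ if and only if $d(G)\to\infty$.*

*Proof.* Sufficiency follows from (2). For finite $d$, the variable $Z$ is distributed as $RW_d$ with $ER^2=1$ and $R$ nonconstant. Thus $ER<1$, and $B_d(0)\ge EW_d^+>EZ^+$. Necessity follows from Theorem 1. ∎

*Remark.* The subspace $X$ cannot in general be replaced by $\mathbb R^n$. If $G$ permutes coordinates, then independent copies of any standardized variable form a member of $\Gamma(G)$. Hence $B_G(e_1,t)=J(t)$ for the first coordinate vector $e_1$.

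The proof also gives no useful numerical value of $D(\varepsilon,k)$. For the full permutation group, Corollary 1.3 shows that a uniformly random direction works with probability tending to one. We have not determined whether this holds for all finite groups with $d(G)\to\infty$.

## 4. RANDOM $a_{ij}$ ELEMENTS

The simple recourse model of [8] is

$$\min_{x\in S}\ c'x+E\sum_i(\alpha_iz_i^++\beta_iz_i^-),\qquad a_i'x+z_i^+-z_i^-=b_i,\quad i=1,\dots,m,$$

where $S$ is a convex polyhedron and $\alpha_i+\beta_i\ge0$. Let the $b_i$ be fixed. Let $a_i$ have mean $\bar a_i$ and nonsingular covariance matrix $V_i$, and let $a_i-\bar a_i$ be invariant under a finite group $G_i$ that preserves $V_i$. No relation between different rows is assumed.

Write $f(x)$ for the worst expected cost. Put $y_i=b_i-\bar a_i'x$ and $\sigma_i=(x'V_ix)^{1/2}$. For a function $\Psi$, define

$$f_\Psi(x)=c'x+\sum_i\{\alpha_iy_i+(\alpha_i+\beta_i)\,\sigma_i\Psi(y_i/\sigma_i)\},$$

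extended by continuity to $x=0$. Thus $f_J$ and $f_{B_1}$ are the two minimax objectives of [8]. Each $f_{B_d}$ is convex, because $\sigma_iB_d(y_i/\sigma_i)$ is a supremum of expectations of convex functions of $x$.

Theorem 1 gives $f_{B_d}\le f\le f_J$, where $d=\max_id(G_i)$. Three cases show what this means.

**(a) Arbitrary changes of sign.** Here $d=1$ and $-I\in G_i$, so $f=f_{B_1}$. Although the group has $2^n$ elements, it gives no improvement on the symmetric program of [8].

**(b) Abelian groups.** Here $f\ge f_{B_2}$. By Corollary 1.2, the lower bound for a row is approached for cyclic shifts, with $V_i=I$, as $n\to\infty$.

**(c) Groups with a large irreducible subspace.** Suppose that all rows have the same $V$ and $G$, with $d(G)\ge D(\varepsilon,k)$. Theorem 3, in the original coordinates, gives a $k$-dimensional subspace $X$ on which

$$0\le f(x)-f_{B_\infty}(x)\le\varepsilon\,(x'Vx)^{1/2}\sum_i(\alpha_i+\beta_i). \tag{7}$$

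If $S\subset X$, a minimizer $x^*$ of the convex function $f_{B_\infty}$ over $S$ is therefore minimax to within the right side of (7) at $x^*$.

This case includes every doubly transitive permutation group on sufficiently many coordinates, since such a group acts irreducibly on the vectors with sum zero. For prime $n$, the $n(n-1)$ relabelings $j\mapsto uj+v \pmod n$, with $u\ne0$, are already enough.

The following table gives the ratio of each limiting bound to the bound $J$ of [8]. Each entry is the infimum over the stated groups and over directions. In the last column the infimum is taken first and then $t\to\infty$.

| Symmetry | Ratio at $t=0$ | Ratio as $t\to\infty$ |
|---|---|---|
| $\{\pm I\}$, or all changes of sign | $1$ | $1/2$ |
| Finite abelian groups | $2\sqrt2/\pi\approx0.900$ | $4\kappa_2\approx0.461$ |
| Any sequence of finite groups with $d(G)\to\infty$ | $\sqrt{2/\pi}\approx0.798$ | $4\kappa_\infty\approx0.405$ |

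Finally, consider the program for normal coefficients with which [8] ends. Its objective is $f_{L_\infty}$. By Corollary 1.1, it coincides with $f_{B_\infty}$ whenever $|y_i|\le u_\infty\sigma_i$ for all $i$, where $u_\infty\approx0.612$. In this range, and on the subspace $X$ of case (c), the minimax objective agrees with the normal objective up to the error in (7). Outside this range $B_\infty$ exceeds $L_\infty$, and by Theorem 1 no finite symmetry group removes the difference.
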